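# Posterior Sampling in Stationary Bandits: Sampling Errors Add Up With Two Arms and Can Be Amplified With Three

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xu, Xie, and Lui state that inexact posterior sampling exceeds the Bayesian regret of exact posterior sampling by at most its accumulated sampling error. We determine how far such a comparison can hold in stationary bandits with $K$ arms, $T$ rounds, and rewards in $[0,1]$. Let $\mathcal E$ be the sum of the per-round total variation errors. With two arms, under every prior, the excess regret is at most $\mathcal E$ times the largest gap. With three arms this fails even when the arms are independent: on an instance with polynomially small gaps, one forced action causes $T^{\Omega(1)}$ additional suboptimal plays in expectation. For $K\ge4$, $T\ge\max\{K,100\}$, and nonincreasing errors, the worst-case excess regret is $\Theta(\min\{1,\mathcal E\}\sqrt{KT}+\mathcal E)$. Finally, for $5\le K\le T$, we give a latent-feature instance with a finitely supported prior on which exact sampling has regret at most 6, while their Gibbs-based algorithm has regret $\Omega(\sqrt{KT})$, although its chain is uniformly ergodic and runs for the prescribed number of sweeps. Their Theorem 4 and Corollary 1 are therefore false as stated.**

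***Index Terms*— Approximate inference, Bayesian regret, Gibbs sampling, latent features, lower bounds, posterior sampling.**

## I. Introduction

Posterior sampling (PS), or Thompson sampling, plays the action that is best under a random draw from the posterior. In recommender systems with latent features, that draw is usually approximate. Xu, Xie, and Lui [1] study an exact algorithm, GCL-PS, and a version based on Gibbs sampling, GCL-PSMC. Their Theorem 4 assumes that the draw in round $t$ is within $\eta/\sqrt t$ of the posterior in total variation. For rewards in $[0,1]$, it concludes that the Bayesian regrets satisfy

$$R_T(\text{GCL-PSMC})\le R_T(\text{GCL-PS})+2\eta\sqrt T. \tag{1}$$

The right side contains the *actual* regret of exact sampling on the same instance. This makes (1) much stronger than a worst-case bound, because it says that each error is paid for only once. Two examples show what is at stake.

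*Example 1:* Two items have known mean ratings $3/4$ and $1/4$. A sampler that picks the worse one with probability $\varepsilon_t$ in round $t$ loses $\frac12\sum_t\varepsilon_t$.

Here an error has no effect on later rounds. When there is something to learn, it also changes the data.

*Example 2:* A catalog has many items with noisy ratings, a *revealing* item whose rating identifies the best item, and a *spoiler*. The revealing item is best with probability $1/2$, so PS soon tries it and learns everything. The spoiler is never best, and its rating says only whether the revealing item is best. After one accidental play of the spoiler, half of the time PS will never try the revealing item. It must then search the noisy items.

Example 2 uses several arms and strong dependence between them. *Which of these is needed for errors to be amplified? How large can the loss be? Does it occur for the Gibbs sampler of [1]?* We obtain four results for stationary bandits with rewards in $[0,1]$.

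1) With two arms, errors are never amplified. The excess regret is at most the total error times the largest gap (Theorem 1).
2) Three independent arms suffice for polynomial amplification. One forced action can add $T^{\gamma}$ suboptimal plays in expectation, for an absolute $\gamma>0$, and raise the regret by $T^\gamma$ times the largest gap. The gaps in this instance are polynomially small (Theorem 2).
3) For $K\ge4$ arms, $T\ge\max\{K,100\}$, and every nonincreasing error schedule, we find the worst-case excess regret up to constants (Theorem 3).
4) For $5\le K\le T$, GCL-PSMC itself can meet the hypotheses of (1) and have regret $\Omega(\eta\sqrt{KT})$, on a finitely supported prior where GCL-PS has constant regret (Theorem 4).

Section II reviews earlier work and Section III fixes the model. Section IV states and interprets the results, and Section V concludes. The appendices contain all proofs.

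## II. Related Work

### A. Approximate Posterior Sampling

Lu and Van Roy [2] stated a comparison similar to (1) for ensemble sampling. Qin *et al.* [3] pointed out that its proof evaluates exact sampling on the histories of the approximate algorithm. For linear-Gaussian bandits, they proved a replacement with an upper bound on the regret of PS in place of its actual regret. This leaves open whether comparisons with the actual regret are true.

Phan *et al.* [4] showed that a small error in every round can cause linear regret, which is consistent with errors adding up. Mazumdar *et al.* [5] bounded the regret of Langevin samplers directly. Simchowitz *et al.* [6] found the tight sensitivity of PS to a wrong prior. In their setting the posterior can be wrong in every round, whereas in Theorem 2 every draw after the first is exact.

### B. Comparisons Between Policies and Proof Techniques

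For independent arms, PS makes at most twice as many mistakes in expectation as any other policy. Guha and Munagala [7] proved this for two arms, and Sellke and Valiant [8] proved it in general. It follows that a forced first action at most doubles the expected mistakes, plus one. Theorems 1 and 2 show that the additive question has a different answer, with a threshold between two and three arms. We know of no earlier statement of this threshold or of the rate in Theorem 3.

Several tools are borrowed. Revealing actions appear in Russo and Van Roy [9]. The upper bound in Theorem 3 adapts the square-root potential of Lattimore and Szepesvári [10], with a splitting of the regret in the spirit of [3]. Lemma 1 is the performance difference lemma [11], and Lemma 4 is the lower-bound argument of [12]. We also use Shamir's secret sharing [13] and the reward-stack construction [14]. The auxiliary bandit in Appendix B is an instance of the feedback model of [8].

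## III. Sequential Decision Model

### A. Stationary Bandits

A *stationary bandit* has $K$ arms, all available in each of $T$ rounds, and a parameter $\Psi$ drawn from a known prior. Given $\Psi$, rewards are independent and lie in $[0,1]$. Those of arm $a$ have a fixed distribution with mean $\mu_a$.

Let $A^*$ be the first maximizer of $\mu_a$. Let $\Gamma$ be an almost sure bound on the largest gap $\max_a\mu_a-\min_a\mu_a$. The arms are *independent* if their reward distributions are independent under the prior. Given the history $\mathcal H_{t-1}$, PS draws its action $A_t$ from

$$p_t(a)=\mathbb P(A^*=a\mid\mathcal H_{t-1}).$$

### B. Latent-Feature Instances

A *GCL instance* is a stationary bandit in the model of [1], with reward

$$g(\boldsymbol x_a^{\mathrm T}\boldsymbol\theta+\boldsymbol y_a^{\mathrm T}\boldsymbol\vartheta+\epsilon_{t,a}),\qquad g(v)=1/(1+e^{-v}).$$

The features $\boldsymbol x_a$ are known and bounded. The noise has a zero-mean sub-Gaussian density $f(\cdot,\sigma_a)$, from a known family indexed by the standard deviation. The pair $(\boldsymbol\theta,\boldsymbol\vartheta)$, the latent features $\boldsymbol y_a$, and the $\sigma_a$ are independent under the prior.

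Such instances meet the model conditions of [1, Theorem 4]. Those conditions allow finitely supported priors and noise whose shape varies with $\sigma_a$, and we use both freedoms.

GCL-PS is PS on a GCL instance. GCL-PSMC starts round $t$ from its previous sample, initially a prior draw, and performs $N_t$ Gibbs sweeps. A sweep redraws $(\boldsymbol\theta,\boldsymbol\vartheta)$, then the $\sigma_a$, then the $\boldsymbol y_a$, from their conditional posteriors. The algorithm plays the best arm for the resulting sample.

### C. Performance Metrics

Let $q_t$ be the law of an algorithm's action given $\mathcal H_{t-1}$. For a sequence $\varepsilon_t\in[0,1]$, the algorithm is *$\varepsilon$-accurate* if $\|q_t-p_t\|_{TV}\le\varepsilon_t$ almost surely for all $t$. This holds whenever its parameter sample is within $\varepsilon_t$ of the posterior. Put $\mathcal E=\sum_{t\le T}\varepsilon_t$.

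The Bayesian regret and the *excess regret* of an algorithm $\mathcal D$ are

$$R_T(\mathcal D)=\mathbb E\sum_{t\le T}(\mu_{A^*}-\mu_{A_t}),\qquad X(\mathcal D)=R_T(\mathcal D)-R_T(\mathrm{PS}).$$

A *mistake* is a round with $A_t\ne A^*$. We write $X^{\#}(\mathcal D)$ for the expected number of mistakes of $\mathcal D$ minus that of PS.

## IV. Regret Analysis

### A. Stability With Two Arms

Let $Q_t(a)$ be the expected regret in rounds $t,\dots,T$, given $\mathcal H_{t-1}$, of playing $a$ and then following PS.

**Lemma 1:** If $\max_aQ_t(a)-\min_aQ_t(a)\le C$ for all rounds and histories, then every $\varepsilon$-accurate algorithm has $|X|\le C\mathcal E$. The same holds with mistakes in place of regret.

It therefore suffices to understand one forced action.

**Theorem 1:** In every stationary bandit with two arms, every $\varepsilon$-accurate algorithm satisfies

$$|X|\le\Gamma\mathcal E\qquad\text{and}\qquad|X^\#|\le\mathcal E.$$

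Theorem 1 allows any prior and any dependence between the arms. Example 1 attains both bounds. Since $\sum_{t\le T}\eta/\sqrt t\le2\eta\sqrt T$, the theorem proves (1) for stationary instances with two arms.

### B. Amplification With Three Independent Arms

With independent arms, no arm carries news about another, so there is no spoiler. Errors can still be amplified.

**Theorem 2:** There is an absolute constant $\gamma>0$ with the following property. For every sufficiently large $T$, some stationary bandit with three independent arms and $\Gamma=T^{-7}$ has an arm such that playing it in round 1, and following PS afterward, gives

$$X^\#\ge T^\gamma\qquad\text{and}\qquad X\ge\Gamma T^\gamma.$$

Playing that arm with probability $\varepsilon_1$, and otherwise following PS, violates both bounds of Theorem 1 by the factor $T^\gamma$.

In the construction, one extra pull makes an arm's next piece of news arrive early. That changes how often its rival is pulled, which shifts the rival's news in turn. With two arms, these shifts cannot grow in expectation. The third arm alternates the standard against which the two rivals are judged. The shift then grows by a factor of about $1.06$ in each of $\Theta(\log T)$ exchanges.

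### C. The Worst-Case Cost of Sampling Errors

**Theorem 3:** In every stationary bandit, every $\varepsilon$-accurate algorithm satisfies

$$R_T\le\sqrt{2KT}+\mathcal E\qquad\text{and}\qquad X\le\min\{1,\mathcal E\}\sqrt{2KT}+\mathcal E.$$

Conversely, let $K\ge4$, $T\ge\max\{K,100\}$, and let $\varepsilon_t$ be nonincreasing. Then some GCL instance and some $\varepsilon$-accurate algorithm have

$$X\ge c\big(\min\{1,\mathcal E\}\sqrt{KT}+\mathcal E\big),$$

where $c>0$ is an absolute constant.

For $\varepsilon_t=\eta/\sqrt t$ with $\eta\le1$, the worst-case excess is thus of order $\min\{1,\eta\sqrt T\}\sqrt{KT}$. Its order does not improve until $\eta$ falls below $T^{-1/2}$. The first inequality also shows that the sublinear regret claimed in [1] survives on stationary instances.

### D. A Counterexample for GCL-PSMC

The errors in Theorem 3 are chosen adversarially. The next theorem shows that the Gibbs sampler can make such errors on its own.

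**Theorem 4:** Let $5\le K\le T$, $\eta\in(0,1]$, and $N_t=\max\{1,\lceil\log_2(\sqrt t/\eta)\rceil\}$. There is a GCL instance with $K$ observed features, one latent feature, and a finitely supported prior such that the following hold.

1) On every history that GCL-PSMC can produce, $N$ sweeps from any state in the support of the prior end within $2^{-N}$ of the posterior in total variation. In particular, the error in round $t$ is at most $\eta/\sqrt t$.
2) $R_T(\text{GCL-PS})\le6$.
3) $R_T(\text{GCL-PSMC})\ge c\eta\sqrt{KT}$, where $c>0$ is an absolute constant.

This contradicts (1) once $\eta\sqrt T\ge1$ and $K$ exceeds an absolute constant. For $\eta=1$, the sweep counts are those of [1, Corollary 1], rounded up to positive integers, so that corollary fails too. With $\eta=1$ and $K=T$, the Gibbs sampler turns constant regret into linear regret.

## V. Conclusion

In stationary bandits, sampling errors at most add up when there are two arms. With three independent arms, one error can cause polynomially many mistakes. With four or more dependent arms, it can cost as much as the worst-case regret, and the Gibbs sampler of [1] shows the same effect from five arms on.

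We have not found the best exponent in Theorem 2. We also leave open whether independent arms allow $X$ to greatly exceed $\mathcal E$, rather than $\Gamma\mathcal E$, and whether (1) holds for the all-Gaussian instance of [1].

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* Let $\mathcal D_t$ follow $\mathcal D$ for $t$ rounds and PS afterward. Then

$$R_T(\mathcal D_t)-R_T(\mathcal D_{t-1})=\mathbb E\sum_a\big(q_t(a)-p_t(a)\big)Q_t(a).$$

This is at most $C\varepsilon_t$ in absolute value. Sum over $t$. The proof for mistakes is identical. ∎

*Proof of Theorem 1:* Condition on $\mathcal H_{t-1}$. Draw $\Psi$ and an i.i.d. reward sequence for each arm, and let the $k$th further pull of an arm return the $k$th term. After $i$ pulls of arm 1 and $j$ pulls of arm 2, the posterior depends only on the corresponding initial segments, and not on the order of the pulls.

Consider two runs that share $\Psi$, these sequences, and the uniform variable used to choose the action in each round. In round $t$, the first plays arm 1 and the second plays arm 2. Both then follow PS. Let $d_s$ be the number of pulls of arm 1 through round $s$ in the first run, minus that in the second.

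We have $d_t=1$ and $|d_{s+1}-d_s|\le1$. If $d_s=0$, then both pull counts agree, and the runs coincide from then on. Hence $d_T\ge0$.

In each round after $t$, each run plays arm 1 with probability $\mathbb P(A^*=1\mid\mathcal H_{t-1})$, by the tower property. Hence $\mathbb E|d_T|=\mathbb Ed_T=1$, and

$$|Q_t(1)-Q_t(2)|=\big|\mathbb E[(\mu_2-\mu_1)d_T]\big|\le\Gamma.$$

The numbers of mistakes differ by $\pm d_T$, so their expectations differ by at most 1. Lemma 1 gives both bounds. ∎

## Appendix B: Proof of Theorem 2

We first work in a *signal bandit*. Each arm has a hidden level, and the best arm is the one with the highest level. Arms show prescribed signals at prescribed pull counts, and nothing else is observed. Step 4 converts this into a stationary bandit.

### 1) Construction

The levels are ordered as

$$\text{low}\prec\text{rung }1\prec\text{rung }2\prec\cdots\prec\text{mid}\prec\text{top levels}.$$

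Top levels carry labels in $[0,1]$ and are ordered by label.

Let $\alpha\in(0,1/2)$ be the small constant fixed in Lemma 2. Put $\kappa=\alpha^2$ and $\Lambda=\lceil20/\alpha\rceil$. Let $C_0\ge2$ be a large constant depending only on $\alpha$, chosen in Step 3. For a large integer $D$, set $n=2D$ and

$$\phi=(C_0\Lambda)^{-5n},\qquad\psi=\phi^2\kappa^n,\qquad L_i=\Lambda^{2(n+i)-1},\qquad M_i=\Big\lceil\frac{\Lambda^{2(n+i)}}{\phi\kappa^i}\Big\rceil.$$

Write $L=L_{n+1}$. Both $\phi L$ and $\phi C_0^n$ tend to zero as $D\to\infty$.

*Ladder arms.* Arm $\mathsf a$ owns the odd stages $j\ge1$, and arm $\mathsf b$ owns the even ones. Independently for each stage, draw $z_j$ uniformly from $\{1/2,1/6\}$ and then an outcome. The outcome is *continue* with probability $z_j$, *top* with probability $\alpha\mathbb 1\{z_j=1/6\}$, and *stop* otherwise.

An arm's level is decided by its first stage $j$ whose outcome is not continue. A stop gives rung $j$. A top outcome gives a top level with an independent uniform label.

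For $j\le D$, signal $2j-1$ is $z_j$ and signal $2j$ is the outcome of stage $j$, without the label. Both are blank if the owner's level was decided at an earlier stage. Signal $i$ is shown at its owner's $L_i$th pull. Each ladder arm also shows its exact level at its $L$th pull.

An arm is *live* until it shows a stop or top outcome. Between stages, a live arm has probability $Y$ of being top, where $Y=\alpha/2+Y/3$. Thus $Y=3\alpha/4$. Once $z_j=z$ is shown, this probability becomes $\omega Y$, where $\omega=1/2$ for $z=1/2$ and $\omega=3/2$ for $z=1/6$. We will use

$$\mathbb Ez=\tfrac13,\qquad\mathbb E\omega=1,\qquad\omega z=\tfrac14. \tag{2}$$

*Controller.* Arm $0$ is independent of the ladder arms. With probability $1-\phi\kappa$ its level is *high*, which means the top level with label $1-\psi$. In that case put $I=n$. Otherwise its level is low or mid, and it has an index $I\in\{1,\dots,n\}$ with

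$$\mathbb P(\text{low},I\ge i)=\phi\kappa^i\kappa_i,\qquad\mathbb P(\text{mid},I\ge i)=\phi\kappa^i(1-\kappa_i).$$

Here $\kappa_i=\kappa$ for odd $i$ and $\kappa_i=1/2$ for even $i$. Both sequences are nonincreasing, because $\kappa\le\kappa_i\le1-\kappa$.

*Phase $i$* ends with the controller's $(M_1+\dots+M_i)$th pull. The controller shows its level at the end of phase $I$, a time we call $\tau$. It shows nothing earlier.

For a ladder arm $c$ with rival $c'$, define

$$\chi_c=\kappa_i\,\mathbb P(c\succ c')+(1-\kappa_i)\,\mathbb P(c\succ c',\ c\text{ is top}),$$

with probabilities conditional on the signals shown. In phase $i\le I$, Bayes' rule shows that PS plays $c$ with probability

$$p_c=\frac{\phi\kappa^i\chi_c+(1-\phi\kappa)\,\mathbb P(c\succ c',\ c\succ\text{high})}{1-\phi\kappa+\phi\kappa^i}.$$

While no exact level has been shown, the last probability is at most $\psi$. Hence

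$$p_c=\phi\kappa^i\big(\chi_c+O(\phi)\big),\qquad p_c\ge\phi\kappa^i\chi_c,\qquad p_{\mathsf a}+p_{\mathsf b}\le2\phi\kappa^i. \tag{3}$$

During that time, a live arm is top with probability at least $Y/2$, and it then beats its rival with probability at least $1/2$. So a live arm has $\chi_c\ge Y/4$.

Regret is measured with the value $\nu$, equal to 0 on low and on rungs $1,\dots,D$, and to 1 on all higher levels. A ladder arm is *bad* if its value is 0.

### 2) Growth of a Linear Recursion

Let $\chi^{i-},\chi^{i+}\in\mathbb R^2$ be the vector $(\chi_{\mathsf a},\chi_{\mathsf b})$ with weight $\kappa_i$, given the first $i-1$ signals and the first $i$ signals, respectively. Put $\delta^0=(1,0)$. If signal $i$ is blank, put $\delta^i=\delta^{i-1}$. Otherwise, with $c$ its owner, put

$$\delta^i=\delta^{i-1}+\frac{\delta^{i-1}_c}{\chi_c^{i-}}\big(\chi^{i+}-\chi^{i-}\big). \tag{4}$$

The vectors $\chi^{i\pm}$ are conditional expectations of the same random vector, so $\delta^i$ is a martingale. Define

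$$F_D=\mathbb E\sum_{c\in\{\mathsf a,\mathsf b\}}\delta^n_c\,\mathbb 1\{c\text{ is bad}\}.$$

**Lemma 2:** For sufficiently small $\alpha$, there is $\lambda>1$ such that $F_D/(-\lambda)^D$ has a nonzero limit.

*Proof:* Let $u_j$ and $v_j$ be the expectations of the owner's and the rival's coordinates of $\delta^{2j-2}$, restricted to the event that both arms are live before stage $j$. Let $s_j$ be the expectation of the rival's coordinate of $\delta^{2j}$, restricted to the part of that event on which stage $j$ ends in a stop.

On this event the future has the same law for every $j$, up to exchanging the arms and shifting the rungs. So $(u_{j+1},v_{j+1},s_j)$ is a linear function of $(u_j,v_j)$, with coefficients depending only on $\alpha$. We compute their limits as $\alpha\to0$.

Signal $2j-1$ has weight $\kappa=\alpha^2$. Up to $O(\alpha^2)$, it moves $\chi_c$ from $Y$ to $\omega Y$ and leaves $\chi_{c'}$ at $Y$. In the limit, it multiplies $\delta_c$ by $\omega$ and fixes $\delta_{c'}$.

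Signal $2j$ has weight $1/2$. Unless its outcome is top, $\chi_c+\chi_{c'}=1/2+O(\alpha)$ both before and after it. So $\delta_c+\delta_{c'}$ is preserved in the limit.

When both arms are live, the limiting probability $\pi$ that the arm not owning the next stage ends higher solves $\pi=2/3+(1-\pi)/3$. Thus $\pi=3/4$. Hence $\chi_c=3z/8+O(\alpha)$ before signal $2j$. Afterward, $\chi_c=3/8+O(\alpha)$ on continue, and $\chi_c=0$ on stop. In the limit, $\delta_c$ is divided by $z$ on continue and set to zero on stop.

By (2), the limiting relations are

$$\begin{aligned}
v_{j+1}&=\mathbb E[z\cdot\omega u_j/z]=u_j,\\
u_{j+1}&=\mathbb E[z(v_j+\omega u_j-\omega u_j/z)]=\tfrac13v_j-\tfrac34u_j,\\
s_j&=\mathbb E[(1-z)(v_j+\omega u_j)]=\tfrac23v_j+\tfrac34u_j.
\end{aligned}$$

The characteristic polynomial $x^2+\frac34x-\frac13$ has roots $-1.063\ldots$ and $0.313\ldots$. From $(u_1,v_1)=(1,0)$ we get $s_1=3/4$ and $s_2=5/48$. The ratio $s_2/s_1=5/36$ differs from the positive root. By continuity, for small $\alpha$,

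$$s_j=A(-\lambda)^j+A'(\lambda')^j,\qquad\lambda>1>\lambda'>0,\quad A\ne0.$$

Since $\delta$ is a martingale, each $\delta_c^n$ in $F_D$ may be replaced by its value just after $c$ stops. If the rival is then live or top, we have $\chi_c^{i+}=0$, and (4) makes this value zero. So only an arm that stops after its rival contributes.

Once its rival has stopped, an arm has $\chi_c=\kappa_i+(1-\kappa_i)\mathbb P(c\text{ is top})$. Each of its stages then multiplies $\delta_c$ by $\omega+O(\alpha)$, unless the outcome is top. Let $\rho$ and $\rho'$ be the expectations of this multiplier restricted to continue and to stop. They do not depend on the stage, and they tend to $1/4$ and $3/4$ as $\alpha\to0$.

After a first stop at stage $j$, the survivor owns $\lceil(D-j)/2\rceil$ of the remaining stages up to $D$. Therefore

$$F_D=\frac{\rho'}{1-\rho}\sum_{j=1}^Ds_j\big(1-\rho^{\lceil(D-j)/2\rceil}\big).$$

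Pair the terms with $D-j=2m-1$ and $D-j=2m$. This gives

$$\frac{F_D}{(-\lambda)^D}\longrightarrow\frac{A\rho'}{1-\rho}(1-\lambda)\sum_{m\ge1}(1-\rho^m)\lambda^{-2m}\ne0.\qquad∎$$

### 3) The Recursion Describes the Forced Pull

Fix $\alpha$ as in Lemma 2, and put

$$T_D=1+2\sum_{i\le n}M_i+\lceil4L/(Y\psi)\rceil.$$

Then $\log T_D=\Theta(D)$.

**Lemma 3:** Suppose $T_D\le T<T_{D+2}$. Playing $\mathsf a$ first and then following PS gives $X=F_D+o(1)$ and $X^\#=2F_D-1+o(1)$ as $D\to\infty$.

*Proof:* Call a quantity *negligible* if it is at most $e^{O(n)-\Omega(L_1)}$. Since $L_1=\Lambda^{2n+1}$, such a quantity is $o(1)$. It stays negligible when multiplied by $T$ or any other factor $e^{O(n)}$.

*Signals arrive in order.* Fix all hidden variables. Call a run *regular* if the following hold for every $i\le I$:

- Phase $i$ has at most $2M_i$ unforced rounds.
- At its end, each ladder arm has fewer than $L_{i+1}$ pulls.
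- At its end, signal $i$ has been shown, unless it is blank.

Suppose these hold before phase $i$. Apply (3) until the phase ends or a ladder count reaches $L_{i+1}$. The controller is pulled with probability at least $3/4$ per round.

The ladder counts start below $L_i\le L_{i+1}/4$. Over $2M_i$ rounds, their increase is dominated by a binomial variable with mean at most $5\Lambda^{2(n+i)}\le L_{i+1}/4$.

The phase lasts at least $M_i$ rounds. Until signal $i$ appears, a live owner is pulled with probability at least $\phi\kappa^iY/4$, and $M_i\phi\kappa^iY/4\ge3L_i$.

Chernoff bounds now show that both the forced run and the PS run are regular except with negligible probability. We may therefore stop either run as soon as it ceases to be regular.

*Counts at time $\tau$.* Suppose the controller is high, and let signal $i$ be nonblank with owner $c$. In phase $i$ of a regular run, the vector $r=(p_{\mathsf a},p_{\mathsf b})/p_0$ takes one value $r^-$ until signal $i$ is shown, and one value $r^+$ afterward. These values are the same in both runs.

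Let $m^i$ be the expected vector of ladder counts at the end of phase $i$. Let $h$ be the expected number of controller pulls in phase $i$ before signal $i$ is shown. In an unforced round, $\mathbb 1\{A_t=\mathsf a\}-r_{\mathsf a}\mathbb 1\{A_t=0\}$ has conditional mean zero, and likewise for $\mathsf b$. Optional stopping gives, up to negligible errors,

$$L_i-m^{i-1}_c=r^-_ch,\qquad m^i-m^{i-1}=r^-h+r^+(M_i-h).$$

Since $1/r_c^-=e^{O(n)}$, we can eliminate $h$ and keep the error negligible:

$$m^i=m^{i-1}+r^+M_i-\frac{L_i-m_c^{i-1}}{r_c^-}(r^+-r^-).$$

For a blank signal, the last term is absent.

The forced run starts from $m^0=(1,0)$ and the PS run from $(0,0)$. Their difference therefore obeys (4) with $r^\pm$ in place of $\chi^{i\pm}$. By (3) and $\chi_c^{i-}\ge Y/4$, the coefficients of the two recursions are $O(1)$ and differ by $O(\phi)$, with constants depending only on $\alpha$. For a large enough $C_0$, the expected counts at time $\tau$ thus differ by

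$$\delta^n+O(\phi C_0^n)+\text{negligible}=\delta^n+o(1), \tag{5}$$

uniformly in the hidden variables. We also take $C_0$ large enough that $\|\delta^n\|_1\le C_0^n$.

*A bound after $\tau$.* Once the controller's level is known, PS makes at most $4L$ further mistakes in conditional expectation. To see this, let $w$ be its probability of playing an arm whose exact level is unknown. At most one other arm has positive probability, so the mistake probability is $1-\sum_ap_a^2\le2w$. Arms of unknown level can be pulled at most $2L$ times in total.

*The controller is not high.* This event has probability at most $\phi$ and is known at time $\tau$. Up to $\tau$, the two runs pull the controller equally often, and each makes fewer than $2L$ ladder pulls. Together with the preceding bound, this shows that the event contributes $O(\phi L)=o(1)$ to $X$ and to $X^\#$.

*Regret when the controller is high.* The regret is the number of pulls of bad arms, and these are never pulled after $\tau$. Averaging (5) gives $X=F_D+o(1)$.

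*Mistakes when the controller is high.* Some ladder arm exceeds high with probability at most $2\psi$. The two runs pull the controller equally often up to $\tau$. So, up to $O(\psi L)$, their difference in mistakes until $\tau$ is their difference in ladder pulls. By (5) and the martingale property, this is $1+o(1)$.

After $\tau$, first consider the rounds before any ladder arm shows a level above high. In these rounds $w=p_{\mathsf a}+p_{\mathsf b}\le2\psi$, so the mistake probability is $2w(1+O(\psi))$. A ladder arm that is not bad has probability at least $Y\psi/2$ until its $L$th pull, and probability zero afterward. By the choice of $T_D$, it reaches $L$ pulls except with negligible probability, unless a level above high is shown first.

Such a level is shown with probability at most $2\psi$, and it is followed by at most $4L$ expected mistakes. Hence, if $n_c$ is the count of arm $c$ at time $\tau$, the expected number of later mistakes is

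$$2\sum_{c\text{ not bad}}(L-n_c)+o(1).$$

By (5), the two runs differ in this quantity by $-2(1-F_D)+o(1)$ in expectation. Adding the two periods gives $X^\#=2F_D-1+o(1)$. ∎

By Lemma 2, $F_D=\Theta(\lambda^D)$ is positive for all large $D$ of one parity. Given a large $T$, take the largest such $D$ with $T_D\le T$. Then $D=\Theta(\log T)$. For a small enough $\gamma>0$, both $X$ and $X^\#$ exceed $T^\gamma+1$.

### 4) Realization by I.I.D. Rewards

Replace $\nu$ by a strictly increasing map $\tilde\nu$ from the levels into $[0,1]$ that is within $T^{-2}$ of $\nu$. This changes $X$ by $o(1)$.

Write each signal, including the exact levels, as a sequence of bits. The controller has one signal at the end of each phase $i$, namely its level if $I=i$ and a blank otherwise. Fix a finite field $\mathbb F$ with $|\mathbb F|>T^8$. For each bit of a signal due at pull $\ell$, draw an independent uniform polynomial of degree less than $\ell$ with that bit as its constant term. These polynomials become part of the arm's parameter.

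A pull draws a uniform $x\in\mathbb F\setminus\{0\}$. Its *share* consists of $x$ and the values at $x$ of all the arm's polynomials. The reward is

$$\tfrac14+\tfrac12B\pm\iota(\text{share}).$$

Here $\iota$ is a Borel injection into $(0,1/4)$, the sign is fair, and $B$ is Bernoulli with mean $\frac12+2\Gamma\tilde\nu(\text{level})$, where $\Gamma=T^{-7}$. The reward determines the share and has mean $\frac12+\Gamma\tilde\nu(\text{level})$. We have obtained a stationary bandit with independent arms and gaps at most $\Gamma$.

Compare it with an ideal version in which $B$ is fair and each arm's points $x$ are drawn without replacement. There, $k$ shares determine the signals due by pull $k$. Given those signals, the shares are independent of the level and of the later signals. Indeed, a polynomial of degree less than $\ell$ with a given constant term takes independent uniform values at any $\ell-1$ distinct nonzero points. So PS behaves in the ideal version exactly as in the signal bandit.

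The two joint laws of the levels and the first $T$ rewards of each arm are within

$$\zeta=6T\Gamma+\frac{3T^2}{|\mathbb F|-1}\le9T^{-6}$$

in total variation. For each of the $(T+1)^3$ vectors of pull counts, the two posteriors of $A^*$ therefore differ by at most $2\zeta$ in expected total variation. Consequently, real and ideal runs can be coupled to have the same levels and actions except with probability $O(T^{-3})$. This changes $X^\#$ and $X/\Gamma$ by $o(1)$, which proves Theorem 2. ∎

## Appendix C: Proof of Theorem 3

### 1) Upper Bound

Fix a round and a history, and put $m_a=\min\{p_t(a),q_t(a)\}$. Sums involving $m_a$ run over arms with $p_t(a)>0$. Let $P_a$ be the predictive law of arm $a$'s reward, and let $P_a^*$ be that law given $A^*=a$. Set

$$h_a^2=\int\big(\sqrt{dP_a^*}-\sqrt{dP_a}\big)^2.$$

The means of these laws differ by at most their total variation distance, which is at most $h_a$. Since $\sum_a(p_t(a)-m_a)\le\varepsilon_t$, the expected regret of the round is at most $\sum_am_ah_a+\varepsilon_t$.

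Let $\Phi_t=\sum_a\sqrt{p_t(a)}\le\sqrt K$. If $a$ is played, Bayes' rule gives $\mathbb E\sqrt{p_{t+1}(a)}=\sqrt{p_t(a)}\,(1-h_a^2/2)$. The other terms do not increase in expectation, by Jensen's inequality. So the expected decrease $d_t$ of $\Phi_t$ is at least $\frac12\sum_am_a\sqrt{p_t(a)}\,h_a^2$. By Cauchy–Schwarz,

$$\sum_am_ah_a\le\Big(\sum_a\frac{m_a}{\sqrt{p_t(a)}}\Big)^{1/2}(2d_t)^{1/2}\le\big(2\sqrt K\,d_t\big)^{1/2}.$$

As $\sum_t\mathbb Ed_t\le\sqrt K$, summing over rounds gives $R_T\le\sqrt{2KT}+\mathcal E$. This also proves the bound on $X$ when $\mathcal E\ge1$.

Applied to PS started from any posterior, the same bound gives $0\le Q_t(a)\le1+\sqrt{2KT}$. Lemma 1 then covers $\mathcal E<1$.

### 2) The Instance

We formalize Example 2. Take $\boldsymbol x_a$ to be the standard basis vectors, with one latent coordinate equal to zero. Let $2\le k\le T$ and $p\in(0,1/2]$. Let $J$ be uniform on $\{1,\dots,k\}$, and let $W$ be an independent Bernoulli variable with mean $p$.

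The *noisy* arms $1,\dots,k$ have standard Gaussian noise and $\theta_a=u\mathbb 1\{a=J\}$, where $u=\frac14\sqrt{k/T}$. Their mean rewards are $\frac12+\Delta\mathbb 1\{a=J\}$. We have $u/15\le\Delta\le u/4\le1/16$, because $g'\le1/4$ everywhere, $g'\ge1/10$ on $[-2,2]$, and the noise lies in $[-1,1]$ with probability above $2/3$.

The revealing arm $\mathsf r$ and the spoiler $\mathsf s$ have uniform noise on a short centered interval. Choose their coordinates of $\boldsymbol\theta$ so that

$$\mu_{\mathsf r}=\tfrac12+\Delta\Big(2W-\frac J{2k}\Big),\qquad\mu_{\mathsf s}=\tfrac12-\Delta+\tfrac12\Delta W.$$

For a short enough interval, distinct means have disjoint reward supports. Then one pull of $\mathsf r$ reveals $(J,W)$, and one pull of $\mathsf s$ reveals exactly $W$. The best arm is $\mathsf r$ if $W=1$ and $J$ otherwise. All gaps are at most $3\Delta$.

**Lemma 4:** Given $W=0$, any algorithm that never plays $\mathsf r$ has expected regret at least $3\Delta T/8$.

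*Proof:* Let $\mathbb P_j$ be the law of the history given $J=j$. Let $\mathbb P_0$ be its law when all noisy arms have $\theta_a=0$. If $n_j$ counts the pulls of arm $j$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=u^2\mathbb E_0n_j/2$. Pinsker's and Jensen's inequalities give

$$\frac1k\sum_j\mathbb E_jn_j\le\frac Tk+\frac{Tu}2\sqrt{\frac Tk}\le\frac{5T}8.$$

Every pull of an arm other than $J$ costs at least $\Delta$. ∎

### 3) Lower Bound

Take $k=K-2$, $m=\lfloor T/100\rfloor$, and $p=1/(2m)$. Call a round *open* if neither $\mathsf r$ nor $\mathsf s$ has been played before it. In an open round, $W$ is independent of $J$ and the history. So PS can be implemented by flipping an independent coin of bias $p$ and playing $\mathsf r$ exactly on heads.

In each open round $t\le m$, let $\mathcal D$ first flip a coin of bias $\varepsilon_t$ and play $\mathsf s$ on heads. Otherwise it follows PS. This algorithm is $\varepsilon$-accurate. It corresponds to mixing the posterior with a point mass at a parameter for which $\mathsf s$ is best.

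Couple $\mathcal D$ and PS until $\mathcal D$ first plays $\mathsf s$. Since the errors are nonincreasing and $m\ge T/200$, this deviation occurs with probability at least

$$(1-p)^m\Big(1-\prod_{t\le m}(1-\varepsilon_t)\Big)\ge\tfrac12\big(1-e^{-\mathcal E/200}\big).$$

Condition on a deviation in round $t\le m$. This event depends only on coins already flipped. PS then plays $\mathsf r$ after at most $t-1+1/p\le3m$ rounds in expectation, so its total regret is at most $9\Delta m\le0.09\Delta T$.

With probability at least $1/2$ we have $W=0$, and then $\mathcal D$ never plays $\mathsf r$. By Lemma 4, the conditional regret of $\mathcal D$ is at least $3\Delta T/16$. Therefore

$$X\ge\tfrac12\big(1-e^{-\mathcal E/200}\big)\cdot0.09\,\Delta T=\Omega\big(\min\{1,\mathcal E\}\sqrt{KT}\big).$$

A GCL instance with known means, one equal to $3/4$ and the rest equal to $1/4$, gives $X=\mathcal E/2$ as in Example 1. The larger of these two bounds proves the claim. ∎

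## Appendix D: Proof of Theorem 4

Take the instance of Appendix C with $k=K-3$ and $p=1/2$, and add an arm $\mathsf e$ with its own observed feature. Put $\beta=1/(T^2N_2)\le1/25$. Introduce three further independent bits. The bits $U$ and $y$ are fair, and the bit $\xi$ has odds $\beta$ of being 1.

The latent feature of $\mathsf e$ is $y$, and all other latent features are zero. Set $\vartheta=1-U$. Set $\theta_{\mathsf e}=9/2$ if $U=1$, and $\theta_{\mathsf e}=\xi-3$ if $U=0$.

The noise of $\mathsf e$ is an integer $Z$ with $\mathbb P(Z=z)\propto\beta^{z^2}$, plus an independent uniform variable on $[-1/8,1/8]$. It is symmetric and sub-Gaussian, and $\mathbb P(Z=0)\ge12/13$.

Finally, raise $\mu_{\mathsf s}$ by $\xi/4$, so that one pull of $\mathsf s$ reveals exactly $(W,\xi)$. When the noise of $\mathsf r$ and $\mathsf s$ is narrow enough, the three noise laws have different standard deviations. They thus belong to one family $f$, and this is a GCL instance.

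If $U=1$, then $\mu_{\mathsf e}\ge\frac{12}{13}g(4)>3/4$, and $\mathsf e$ is best. If $U=0$, then $\mu_{\mathsf e}<1/2$. In that case $\mathsf s$ is best if $\xi=1$, and otherwise the best arm is as in Appendix C.

Applying $g^{-1}$ to a reward of $\mathsf e$ gives a number within $1/8$ of a half-integer if $U=1$, and of an integer if $U=0$. So one pull reveals $U$. When $U=0$, it also reveals $v=\xi+y+Z$.

*Part 1:* A sweep redraws $(J,W,U,\xi)$ given $y$, and then redraws $y$. The draws respect every revealed value, so $\mathsf e$ is never played again after it reveals $U=0$.

Suppose that $\mathsf e$ is unplayed, or $U=1$ is known, or both $\mathsf e$ and $\mathsf s$ have been played. Then the two blocks are independent under the posterior, and one sweep is exact.

In the remaining case, $U=0$ is known, a single value $v$ has been seen, and $(J,W)$ is independent of $(\xi,y)$. The odds of $\xi=1$ given $y$ are

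$$\beta\cdot\frac{\beta^{(v-y-1)^2}}{\beta^{(v-y)^2}}=\beta^{2-2(v-y)}. \tag{6}$$

For $y=0$ and $y=1$ these are consecutive even powers of $\beta$. They are both at least 1 or both at most 1, so the two probabilities differ by at most $1/2$. Any two chains can therefore be coupled to meet in one sweep with probability at least $1/2$. The posterior is stationary, which gives the bound $2^{-N}$.

*Part 2:* In each round, PS plays $\mathsf s$ with probability $\mathbb P(A^*=\mathsf s)\le\beta$. The event that $\xi=1$ or that $\mathsf s$ is ever played thus contributes at most $T(T+1)\beta\le2$ to the regret. Outside this event, regret arises in only two kinds of rounds:

- The arm $\mathsf e$ is unplayed. In each such round, PS plays it with probability $1/2$.
- It is known that $U=0$, and $\mathsf r$ and $\mathsf s$ are unplayed. In each such round, PS plays one of them with probability at least $1/2$.

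Each kind has at most two rounds in expectation. The total regret is at most 6.

*Part 3:* The sample in round 1 is an independent draw from the prior. With probability $1/4$ it has $U=1$ and $y=0$, and the algorithm plays $\mathsf e$. Independently, with probability at least $\frac18\cdot\frac{25}{26}\cdot\frac{12}{13}>\frac1{10}$, the true values are $U=W=\xi=0$ and $y=1$, and the first noise draw has $Z=0$.

On these events, round 2 starts from $y=0$ with $v=1$. By (6), a sweep draws $\xi=1$ with probability $1/2$. Given $\xi=1$, it draws $y=0$ again with probability $1/(1+\beta)$. So the algorithm plays $\mathsf s$ in round 2 with probability at least

$$\big(2(1+\beta)\big)^{-N_2}\ge2^{-N_2-1}\ge\frac{\eta}{4\sqrt2}.$$

It then knows that $W=0$ and never plays $\mathsf r$.

All these events are independent of $J$. The rewards of $\mathsf e$ and $\mathsf s$ do not depend on $J$, and both arms now have gaps of at least $\Delta$. The proof of Lemma 4 therefore applies conditionally on these events, and

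$$R_T(\text{GCL-PSMC})\ge\frac1{40}\cdot\frac\eta{4\sqrt2}\cdot\frac{3\Delta T}8=\Omega\big(\eta\sqrt{KT}\big).\qquad∎$$
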